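# Testing Differential Privacy up to Rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract

DPCheck tests differential privacy by fitting one shift of the Laplace samples to each observed output. It is guaranteed to accept the *well-behaved* programs, and its leading example is PrivTree. We show that PrivTree is not well-behaved at any budget. The test rejects the correct algorithm on a handful of points, and the budget it demands from $m$ traces grows like $\ln m$, with a constant that we determine.

We then ask whether such a failure belongs to the mechanism or only to its code. Up to a constant factor, it belongs to the code. Every $\epsilon$-differentially private mechanism with countable range has an almost surely terminating implementation, with exactly the same output distribution, that is $31\epsilon$-well-behaved. For finite ranges $4\epsilon$ suffices, and the result extends to $(\epsilon,\delta)$-privacy.

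Some loss is unavoidable. For finite ranges, the optimal factor tends to $2$ as $\epsilon$ grows.

## 1 Introduction

Proofs of differential privacy are easy to get wrong, and many tools now check them mechanically. A large family of these tools shares one argument: move the Laplace noise of a run so that a neighboring input gives the same output, and pay for the distance moved. This argument underlies pointwise proofs in apRHL [3], LightDP and its successors [17, 18, 19], and coupling synthesis [1].

Zhang, Roth, Haeberlen, Pierce and Roth [20] turned the argument into a test, DPCheck. They call a program *well-behaved* if it has a pointwise proof of the form the test searches for. They exhibit a private program that passes only at twice its true budget. They also report that DPCheck accepts PrivTree [21], which earlier tools could not handle.

This suggests a question that, to our knowledge, has not been asked. *Can every private mechanism be rewritten so that it is well-behaved, and at what price?* The question matters for PrivTree itself, because its reported acceptance does not survive better test inputs.

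Our main idea is to run two of DPCheck's benchmarks backwards. Given any output distribution, we solve for the scores on which ReportNoisyMax or SparseVector produces that distribution. We then prove that these scores have low sensitivity, however many outputs there are.

After fixing definitions in Section 2, we make the following contributions:

1. We show that DPCheck rejects correct PrivTree, and find the exact rate at which the required budget diverges (Section 3).
2. We rewrite every $\epsilon$-private mechanism with finite range as a $4\epsilon$-well-behaved program. For $(\epsilon,\delta)$-private mechanisms, the shifts fail on at most a $4\delta$ fraction of runs (Section 4.1).
3. We rewrite every $\epsilon$-private mechanism with countable range, PrivTree included, as one call to SparseVector that is $31\epsilon$-well-behaved (Section 4.2).
4. We find the exact price for mechanisms with two outputs. We also show that the worst price over finite ranges is $(2+o(1))\epsilon$ as $\epsilon\to\infty$ (Section 5).

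Section 6 states what these results do not give, notably efficiency. Sections 7 and 8 cover earlier work and open questions. Longer proofs are in the appendices.

## 2 Background

A *mechanism* $M$ assigns to each input $x$ a distribution $M(x)$ on a countable range. Inputs carry an arbitrary symmetric similarity relation $x\sim x'$.

**Definition 1.** $M$ is *$(\epsilon,\delta)$-private* if $M(x)(E)\le e^\epsilon M(x')(E)+\delta$ for all $x\sim x'$ and all events $E$. It is *$\epsilon$-private* if this holds with $\delta=0$.

Write $f(z)=\frac12e^{-|z|}$ for the standard Laplace density and $F$ for its distribution function. Put $\bar F=1-F$ and $\rho=f/F$. The function $\rho$ is nonincreasing and equals $1$ on $(-\infty,0]$. We will use

$$f=\min(F,\bar F)\ge F\bar F,\qquad \tfrac12e^{-\max(y,0)}\le\rho(y)\le e^{-\max(y,0)}.\tag{1}$$

For a vector $v$, let $\operatorname{osc}(v)=\max_r v_r-\min_r v_r$.

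A *program* gets its randomness from independent standard Laplace variables $z_1,z_2,\dots$. Its $j$th sampling call returns $y_j=c_j+w_jz_j$, where the center $c_j$ may depend on the input and on earlier samples. The noise read in one run is a *trace*, and the traces with a given output form a *bucket*. A program *implements* $M$ if it terminates almost surely and has output distribution $M(x)$ on every $x$.

Given a run on $x$ and a vector $s$ of shifts, the *dual run* on $x'$ receives the samples $y_j+s_j$. We say that $s$ *fits the trace at cost $c$* if the dual run makes the same number of calls with the same widths, returns the same output, and satisfies

$$\sum_j |c_j+s_j-c'_j|/w_j\le c .$$

This sum is the $\ell_1$ distance between the noise sequences of the two runs.

**Definition 2.** A program is *$c$-well-behaved* if, for all $x\sim x'$ and every output, a single shift fits almost every trace of that output's bucket at cost $c$.

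This is the property used in Lemma 12 of [20]. It implies $c$-privacy.

**Definition 3.** Draw $m$ independent traces on $x$. The *fitted budget* $\hat\epsilon_m(x,x')$ is the infimum of the $c$ such that, in each bucket, a single shift fits all the sampled traces at cost $c$.

DPCheck rejects a claim of $\epsilon$-privacy when $\hat\epsilon_m>\epsilon$. In every program that we test or construct, the input and output determine the centers. A fixed shift of the samples is then a fixed shift of the noise, and we describe it in the second way.

## 3 Testing PrivTree

PrivTree recursively halves the unit interval. Its input is a multiset of points, and similar inputs differ by one point. Its parameters are a noise width $\lambda>0$, a bias $\Delta>0$ and a threshold $\theta\ge0$.

Put $\gamma=\Delta/\lambda$. A node $v$ at depth $d$ that contains $n_v(x)$ points has *margin*

$$g_v(x)=\max\left\{\frac{n_v(x)-d\Delta-\theta}{\lambda},\,-\gamma\right\}.$$

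The node draws noise $z_v$ and splits if $z_v>-g_v(x)$. The output is the resulting tree. By Theorem 3.1 of [21], the algorithm is $\epsilon$-private for

$$\epsilon=\frac1\lambda\cdot\frac{2e^\gamma-1}{e^\gamma-1}.$$

### 3.1 An Example Rejection

Take $\lambda=\Delta=1$, which gives the budget $\epsilon\approx2.582$ tested in [20]. Let $\theta$ be an integer.

**Theorem 4.** *Let $x$ consist of $\theta+2$ points in one node of depth two, and let $x'$ omit one of them. Then $\hat\epsilon_m(x,x')\ge2.59$ with probability at least $1-3e^{-0.0035m}$.*

*Proof.* The nodes $v_0,v_1,v_2$ containing the points have margins $2,1,0$ on $x$ and $1,0,-1$ on $x'$. Let $T$ be the tree in which exactly these nodes split. Its four leaves have margin $-1$, so $T$ has probability $F(2)F(1)F(0)\cdot F(1)^4$. Consider three kinds of trace with output $T$.

| Condition | Probability per run | Shift it forces |
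|---|---|---|
| $z_{v_0}<-1.71$ | $(F(-1.71)-F(-2))\,F(0)F(1)^5>0.0041$ | more than $0.71$ at $v_0$ |
| $z_{v_1}<-0.91$ | $(F(-0.91)-F(-1))\,F(2)F(0)F(1)^4>0.0035$ | more than $0.91$ at $v_1$ |
| $z_{v_2}<0.03$ | $(F(0.03)-F(0))\,F(2)F(1)^5>0.0049$ | more than $0.97$ at $v_2$ |

All three kinds occur except with probability $3e^{-0.0035m}$. One shift must fit them all, and $0.71+0.91+0.97=2.59$. ∎

The experiments in [20] use up to $5000$ traces per test. With that many traces, the correct algorithm passes on this pair with probability below $10^{-7}$.

### 3.2 From the Example to a Growth Rate

Raising the budget only postpones the rejection.

**Theorem 5.** *Fix $\lambda,\Delta,\theta$ and $\eta\in(0,1)$, and put*

$$b_m=\frac{\ln m}{\Delta-\lambda\ln\left(1-\frac12e^{-\Delta/\lambda}\right)} .$$

1. *$\mathbb P[\hat\epsilon_m(x,x')>(1+\eta)b_m]\to0$ as $m\to\infty$, uniformly over similar pairs.*
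2. *There are similar pairs with $O(\log m)$ points for which $\mathbb P[\hat\epsilon_m(x,x')<(1-\eta)b_m]\to0$.*
3. *For every $c$ there is a similar pair on which, with positive probability, the trace on $x$ is at distance more than $c$ from every trace on $x'$ with the same output.*

Appendix A gives the proof. By part 3, PrivTree is not $c$-well-behaved for any $c$. Letting the shift depend on the noise, as randomness alignments do, does not help.

The privacy proof in [21] uses the fact that a node of large margin rarely comes close to its threshold. A shift must pay the full $1/\lambda$ for that node, however rare the event is.

## 4 Rewriting Private Programs

We now show that obstacles of this kind can always be removed by changing the program.

### 4.1 Finite Ranges

On scores $q\in[-\infty,\infty)^n$, not all $-\infty$, ReportNoisyMax returns the index $r$ that maximizes $q_r+z_r$. Let $\pi(q)$ be its output distribution. For finite scores, put $G(y)=\prod_jF(y-q_j)$ and $\rho_j(y)=\rho(y-q_j)$. Then

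$$\pi_r=\int G\rho_r,\qquad w_{rj}:=-\frac{\partial\pi_r}{\partial q_j}=\int G\rho_r\rho_j\quad(j\ne r).$$

Adding a constant to all scores does not change $\pi$. So if the scores move with velocity $v$, then

$$\dot\pi_r=\sum_{j\ne r}w_{rj}(v_r-v_j).\tag{2}$$

The next lemma is standard in the theory of discrete choice [10, 12].

**Lemma 6.** *Every probability vector $p$ equals $\pi(q(p))$ for scores $q(p)$ that are unique up to an additive constant. Modulo constants, $q(p)$ is $C^1$ on positive vectors. Normalized to have maximum $0$, it is continuous on the whole simplex.*

*Proof.* We must have $q_r=-\infty$ exactly when $p_r=0$, so restrict to the support. The function

$$\Phi(q)=\mathbb E\max_r(q_r+z_r)-\langle p,q\rangle$$

is unchanged by adding constants, and is at least $(\min_r p_r)\operatorname{osc}(q)$. Its gradient is $\pi(q)-p$. By (2), its Hessian is positive definite modulo constants. Hence it has a unique critical point modulo constants, and the inverse function theorem gives the $C^1$ claim. Finally, $\pi$ is a continuous bijection from the compact set $\{q\in[-\infty,0]^n:\max_r q_r=0\}$ to the simplex, so its inverse is continuous. ∎

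What we need is a bound on this inverse that depends neither on $n$ nor on the smallest probability.

**Lemma 7.** *Let $p,p'$ be probability vectors.*

1. *If they have the same support, then on that support $\operatorname{osc}(q(p')-q(p))\le2\operatorname{osc}(\ln p'-\ln p)$.*
2. *Run with the same noise, the scores $q(p)$ and $q(p')$ give different outputs with probability at most $2\|p-p'\|_1$.*

*Proof.* Let $A_j(y)=\int_y^\infty G\rho_j$. Since $G(y)\rho_j(y)\le f(y-q_j)$, inequality (1) gives $A_j(y)\le\bar F(y-q_j)\le\rho_j(y)$. Write $\pi_r\pi_j$ as a double integral, and split it according to which variable is larger:

$$\boxed{\ \pi_r\pi_j=\int G\rho_rA_j+\int G\rho_jA_r\le2w_{rj}.\ }$$

Let $p(t)$ be a $C^1$ path of positive probability vectors, and let $v$ be the velocity of its scores. Choose the additive constant so that $\sum_rp_rv_r=0$. The numbers $u_{rj}=w_{rj}-\frac12p_rp_j$ are symmetric and nonnegative, and (2) becomes

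$$\dot p_r=\tfrac12p_rv_r+\sum_{j\ne r}u_{rj}(v_r-v_j).\tag{3}$$

For part 1, (3) gives $\dot p_r/p_r\ge v_r/2$ where $v_r$ is largest, and the reverse inequality where it is smallest. So $\operatorname{osc}(v)\le2\operatorname{osc}(\dot p/p)$. Along the path $p(t)\propto p^{1-t}(p')^t$ we have $\operatorname{osc}(\dot p/p)=\operatorname{osc}(\ln p'-\ln p)$. Integrate over $[0,1]$.

For part 2, multiply (3) by $\operatorname{sgn}v_r$ and sum over $r$. Each pair $\{r,j\}$ contributes a nonnegative amount, so

$$\sum_rp_r|v_r|\le2\|\dot p\|_1.$$

Changing the score $q_r$ alone changes the winner with probability equal to the absolute change in $\pi_r$. Also, changing the scores by a vector $h$ changes each $\pi_r$ by a factor of at most $e^{\|h\|_1}$, because $\ln f$ is $1$-Lipschitz. Changing one coordinate at a time, we find that $q$ and $q+h$ disagree with probability at most $e^{\|h\|_1}\sum_r\pi_r(q)|h_r|$.

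Now subdivide the straight segment from $p$ to $p'$ ever more finely. The probability of disagreement is at most $\int_0^1\sum_rp_r|v_r|\,dt\le2\|p-p'\|_1$. Vectors with zero entries follow by the continuity in Lemma 6. ∎

**Theorem 8.** *Let $M$ have finite range, and let $P$ run ReportNoisyMax on the scores $q(M(x))$. Then $P$ implements $M$.*

1. *If $M$ is $\epsilon$-private, then $P$ is $4\epsilon$-well-behaved.*
2. *If $M$ is $(\epsilon,\delta)$-private, then for each similar pair there are shifts, one per bucket, that fit a random trace at cost $4\epsilon$ with probability at least $1-4\delta$. In particular, $\mathbb P[\hat\epsilon_m\le4\epsilon]\ge1-4\delta m$.*

*Proof.* Let $p=M(x)$ and $p'=M(x')$. In bucket $r$, add $4\epsilon$ to $z_r$ and leave the other noise unchanged.

If $M$ is $\epsilon$-private, Lemma 7 gives $\operatorname{osc}(q(p')-q(p))\le4\epsilon$. So $r$ still wins the dual run.

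For part 2, put $a=\sum_r(p_r-e^\epsilon p'_r)_+$ and $b=\sum_r(e^{-\epsilon}p'_r-p_r)_+$. Both are at most $\delta$. Clip each $p_r$ to the interval $[e^{-\epsilon}p'_r,e^\epsilon p'_r]$. Then restore total mass $1$ within these intervals, only raising entries if $a\ge b$ and only lowering them otherwise. The result $\tilde p$ has $\|p-\tilde p\|_1=2\max(a,b)\le2\delta$.

By Lemma 7, a trace has the same output under $q(p)$ and $q(\tilde p)$ except with probability $4\delta$. When it does, the argument for part 1 applies to $\tilde p$ and $p'$. ∎

### 4.2 Countable Ranges

PrivTree has infinitely many outputs, and a terminating program cannot draw noise for each of them. We use SparseVector instead, stopped at its first positive answer:

```
Y <- lap 0 3
for j = 1, 2, ...
  y <- lap q_j 1
  if y > Y then return j
```

The scores can be solved for one at a time. The difficulty is that $q_j$ must compensate for every earlier score, so a small change in the target distribution might accumulate along the sequence. With a threshold three times as wide as the query noise, it does not.

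**Lemma 9.** *For every positive probability vector $p=(p_1,p_2,\dots)$, there are unique real scores $q_j(p)$ on which this program has output distribution $p$. If $|\ln p'_j-\ln p_j|\le\epsilon$ for all $j$, then $|q_j(p')-q_j(p)|\le13\epsilon$ for all $j$.*

Appendix B gives the proof.

**Theorem 10.** *Every $\epsilon$-private mechanism with countable range has a $\frac{91}{3}\epsilon$-well-behaved implementation.*

*Proof.* Similar inputs have the same support. Where that support is finite, use Theorem 8. Where it is infinite, enumerate it in a fixed order and use the scores of Lemma 9. The output probabilities sum to $1$, so the program terminates almost surely.

In bucket $j$, raise $Y$ by $13\epsilon$ and the noise of the $j$th query by $26\epsilon$. The earlier queries stay below the threshold, and the $j$th stays above it. The cost is $13\epsilon/3+26\epsilon$. ∎

So the distribution of Section 3.1 has an implementation whose fitted budget is almost surely below $79$, for all inputs and any number of traces. For the original code, the same quantity is unbounded.

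Neither rewriting uses $\epsilon$ or the similarity relation. Each depends only on the distribution $M(x)$ at the current input.

## 5 The Price of Rewriting

No rewriting preserves every budget exactly. The lower bound below covers all implementations, including those whose centers depend on earlier samples.

**Theorem 11.** *Suppose $M(x)$ outputs $1$ with probability $p(x)\in(0,1)$, and $0$ otherwise. The least $c$ for which $M$ has a $c$-well-behaved implementation is*

$$\sup_{x\sim x'}\left|F^{-1}(p(x))-F^{-1}(p(x'))\right|.$$

Appendix C gives the proof.

Let $C(\epsilon)$ be the infimum of the $c$ such that every $\epsilon$-private mechanism with finite range has a $c$-well-behaved implementation.

**Theorem 12.** *There is an absolute constant $K$ such that, for all $\epsilon>0$,*

$$2\ln\frac{1+e^\epsilon}{2}\ \le\ C(\epsilon)\ \le\ \min\{4\epsilon,\ 2\epsilon+2\ln(1+4\epsilon)+K\}.$$

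*In particular, $C(\epsilon)>\epsilon$ for every $\epsilon>0$, and $C(\epsilon)/\epsilon\to2$ as $\epsilon\to\infty$.*

Appendix D gives the proof. The lower bound comes from randomized response. Thus even that mechanism is not well-behaved at its true budget, however it is coded.

## 6 Limitations

**Efficiency.** Our rewritings need the output probabilities, and they enumerate the range. The first makes one draw per possible output, and the second makes $j+1$ draws to return the $j$th output. They settle what shift proofs can express, but they do not give a practical replacement for PrivTree.

**Idealized numbers.** We use continuous Laplace noise and exact real arithmetic, and we allow scores to be arbitrary functions of the input. The analysis in [20] uses a fine discretization, and its implementation uses floating point.

**Specification and implementation.** Theorems 4 and 5 concern the test as [20] specifies it. We have not run the Haskell tool, and we do not dispute that it accepted PrivTree on the inputs it generated.

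## 7 Related Work

**Coupling Proofs and Tests.** The pointwise method is due to Barthe et al. [3]. The shifts in Theorems 8 and 10 are the usual ones for ReportNoisyMax and SparseVector [3, 8]. What is new is that these two shift patterns suffice for every pure private mechanism with countable range.

Farzan et al. [9] use couplings to decide privacy for a restricted class of programs. They keep the program fixed, whereas we keep only its distribution. PrivTree was described as a challenge in [19, 20] because of its loop and its nonlinear arithmetic. Theorem 5 shows that the proof by bounded shifts does not exist. It says nothing about couplings that are not shifts, such as the optimal subset coupling [4].

**Universal Mechanisms.** The closest earlier result is McSherry and Talwar's observation [15] that every pure private mechanism is an exponential mechanism whose scores are log-probabilities. On a finite range, this is ReportNoisyMax with Gumbel noise, and the inverse map is explicit. Durfee [7] relates SparseVector with Gumbel noise to the exponential mechanism. Neither gives a well-behaved program, since a fixed shift of a Gumbel variable is not a bounded shift of the Laplace variable with the same quantile. Lemmas 7 and 9 control the inverse for Laplace noise, where no such formula is available.

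**Inversion and Correlated Sampling.** Lemma 6 is the inversion of Hotz and Miller [12], in the convex form of Hofbauer and Sandholm [10]. Local Lipschitz continuity of such inverses is studied in [14]; we need global bounds that are independent of dimension. Equation (3) is a Doeblin minorization. Part 2 of Lemma 7 is a correlated sampling guarantee. Other samplers achieve a better constant [5, 11, 13], but we need both parts of the lemma from one Laplace program.

**Laplace Trade-offs.** The lower bound in Theorem 11 adapts a known phenomenon: many small pure-privacy steps obey the Laplace trade-off curve [6]. Awan and Dong [2] use this phenomenon to rule out log-concave noise that is exactly tight for pure privacy.

## 8 Future Work

The main open question is whether PrivTree has an $O(\epsilon)$-well-behaved implementation that runs in polynomial expected time. The constants also remain open. For finite ranges, $\sup_\epsilon C(\epsilon)/\epsilon$ lies between $2$ and $4$. We do not know whether termination forces a larger factor for infinite ranges.

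## A Proof of Theorem 5

Put $a=-\ln F(\gamma)$, so that $b_m=\ln m/(\lambda(a+\gamma))$. A visited node becomes a leaf with probability $F(-g_v)\le e^{-a}$, with equality for empty nodes below the root. Given the output tree, the noise values at its nodes are independent. The positive constants $c_1,c_2,c_3$ below do not depend on $m$, on $L$ or on the inputs.

**Parts 2 and 3.** Fix $L\ge1$. Let $x'$ consist of $\lceil\theta+(L-1)\Delta\rceil$ copies of a point, and let $x$ have one more copy. Let $v_0,v_1,\dots$ be the nodes containing the point. For $d<L$,

$$g_{v_d}(x')\ge(L-1-d)\gamma,\qquad g_{v_d}(x)=g_{v_d}(x')+1/\lambda\le L\gamma+2/\lambda .$$

Also $g_{v_L}(x)\le2/\lambda$. Let $T$ be the tree in which exactly $v_0,\dots,v_{L-1}$ split. Its leaves are $v_L$ and $L$ empty nodes, so on input $x$,

$$\mathbb P[T]\ge e^{-aL}F(-2/\lambda)\prod_{i\ge0}F(i\gamma)=c_1e^{-aL}.$$

Put $\tau=\eta/(4\lambda)$. For $d<L$, call a trace *tight at $v_d$* if its output is $T$ and $z_{v_d}<-g_{v_d}(x)+\tau$. This event has probability at least

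$$\mathbb P[T]\cdot\tfrac{\tau}{2}e^{-g_{v_d}(x)}\ge c_2e^{-(a+\gamma)L}.$$

To produce $T$ on $x'$, such a trace must move by more than $1/\lambda-\tau$ at $v_d$.

Traces that are tight at all $L$ nodes have positive probability. Since $L$ is arbitrary, this proves part 3.

Among $m$ traces, each of the $L$ nodes has a tight trace except with probability at most $L\exp(-c_2me^{-(a+\gamma)L})$. When they all do, $\hat\epsilon_m\ge L(1/\lambda-\tau)$. Taking $L=\lfloor(1-\eta/2)\ln m/(a+\gamma)\rfloor$ proves part 2.

**Part 1.** If $x'$ adds a point to $x$, every split node still splits. Only the leaf containing the new point needs a shift, so $\hat\epsilon_m\le1/\lambda$.

Suppose that $x'$ removes a point. Then leaves need no shift. Call a node *critical* in a trace if

$$-g_v(x)<z_v\le-g_v(x').$$

If $k$ nodes are critical in at least one sampled trace of a bucket, then shifting each of them by $1/\lambda$ fits the bucket at cost $k/\lambda$.

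Critical nodes contain the removed point and have $g_v(x)>-\gamma$. Among nodes with these two properties, the margin falls by at least $\gamma$ per level. Put

$$L=\lceil(1+\eta/2)\ln m/(a+\gamma)\rceil,$$

and call such a node *high* if $g_v(x)>(L-1)\gamma$.

Condition on the output tree. Since $F(u)\le\frac12e^u$ for all $u$, a high split node of margin $g$ is critical with probability at most

$$F(1/\lambda-g)/F(g)\le e^{1/\lambda-g}.$$

These bounds sum over the high nodes to at most $\sigma:=c_3e^{-\gamma L}$. So for each integer $B\ge1$, the trace has at least $B$ high critical nodes with conditional probability at most $\sigma^B$.

Now suppose some bucket $T$ has at least $L+B^2$ critical nodes. Then $T$ has at least $L$ leaves, so $\mathbb P[T]\le e^{-aL}$. Its $B^2$ shallowest critical nodes are high. Hence either one trace has at least $B$ high critical nodes, or at least $B$ traces in this bucket have one each. The probability of this is at most

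$$m\sigma^B+\sum_{T:\ \mathbb P[T]\le e^{-aL}}\bigl(m\sigma\,\mathbb P[T]\bigr)^B\ \le\ m\sigma^B+m\sigma\bigl(m\sigma e^{-aL}\bigr)^{B-1}.$$

Here $\sigma=O(m^{-\gamma/(a+\gamma)})$ and $m\sigma e^{-aL}=O(m^{-\eta/2})$. For a large enough constant $B$, the bound tends to $0$ uniformly in the inputs. Outside this event, $\hat\epsilon_m\le(L+B^2)/\lambda$, which is at most $(1+\eta)b_m$ for large $m$. ∎

## B Proof of Lemma 9

The threshold has density $\varphi(y)=\frac16e^{-|y|/3}$. Write $F_i,\bar F_i,f_i,\rho_i$ for the functions $F,\bar F,f,\rho$ evaluated at $y-q_i$. The probabilities of stopping at step $j$ and of continuing past it are

$$p_j=\int\varphi\,\bar F_j\prod_{i<j}F_i,\qquad S_j=\int\varphi\prod_{i\le j}F_i.\tag{4}$$

As $q_j$ runs over $\mathbb R$, $S_j$ decreases from $S_{j-1}$ to $0$, with a continuous negative derivative. So the equations $S_j=\sum_{i>j}p_i$ determine the scores one at a time. By the implicit function theorem, $q_j$ is a $C^1$ function of $p_1,\dots,p_j$.

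**A triangular system.** Fix $j$. Let $\mathbb E_s$ and $\mathbb E_c$ denote expectations over $Y$, given stopping at $j$ and given continuing past $j$ respectively. With $O=\bar F_j/F_j$, they are related by

$$\mathbb E_s[h]=\mathbb E_c[hO]/\mathbb E_c[O].$$

Suppose the scores move with velocity $v$. Differentiating (4) gives

$$e_j:=\frac{d}{dt}\left(\ln p_j-\tfrac85\ln S_j\right)=\alpha v_j-\sum_{i<j}\beta_iv_i,\tag{5}$$

where

$$\alpha=\mathbb E_s[f_j/\bar F_j]+\tfrac85\mathbb E_c[\rho_j],\qquad\beta_i=\mathbb E_s[\rho_i]-\tfrac85\mathbb E_c[\rho_i].$$

We will show that, for every $j$ and all scores,

$$\boxed{\ \beta_i\ge0,\qquad\alpha-\sum_{i<j}\beta_i\ge\tfrac15 .\ }\tag{6}$$

**Two tail estimates.** For every real $b$ and every $i<j$, we claim that

$$\mathbb E_c[O\mid Y\ge b]\le\tfrac14O(b),\qquad\mathbb E_c[\rho_i\mid Y\ge b]\le\tfrac13\rho_i(b).\tag{7}$$

We use a standard fact about likelihood ratios [16]: reweighting a density by a nondecreasing function cannot increase the mean of a nonincreasing function.

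The density of $Y$ under $\mathbb E_c$ is $e^{-y/3}$ times a nondecreasing function. Comparison with an exponential variable of rate $1/3$ therefore gives

$$\mathbb E_c\bigl[e^{-(Y-b)}\mid Y\ge b\bigr]\le\tfrac14.$$

By (1), $(\ln O)'=-f_j/(F_j\bar F_j)\le-1$, which proves the first estimate. If $b\ge q_i$, then $(\ln\rho_i)'\le-1$ on $(b,\infty)$, and the second estimate follows in the same way.

If $b<q_i$, then $\rho_i(b)=1$. The density of $Y$ is also $e^{-y/3}F_i(y)$ times a nondecreasing function. Hence

$$\mathbb E_c[\rho_i\mid Y\ge b]\le\frac{\int_b^\infty e^{-y/3}f_i}{\int_b^\infty e^{-y/3}F_i}\le\frac13,$$

where the last step is integration by parts. This proves (7).

**The coefficients are nonnegative.** Let $Y,Y'$ be independent, each with the law given continuing. Split $\mathbb E[\rho_i(Y)O(Y')]$ according to which variable is larger, and apply (7) to the larger one. This gives

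$$\mathbb E_c[\rho_i]\,\mathbb E_c[O]\le\left(\tfrac14+\tfrac13\right)\mathbb E_c[\rho_iO].$$

So $\mathbb E_s[\rho_i]\ge\frac{12}7\mathbb E_c[\rho_i]$. Since $\frac{12}{7}>\frac85$, we have $\beta_i\ge0$.

**The row sum.** Take $v_i=1$ for all $i$ in (5). Raising every score by $t$ has the same effect in (4) as replacing $\varphi(y)$ by $\varphi(y+t)$. Since $(\ln\varphi)'=-\frac13\operatorname{sgn}y$,

$$\alpha-\sum_{i<j}\beta_i=\tfrac13\left(\tfrac85\mathbb E_c[\operatorname{sgn}Y]-\mathbb E_s[\operatorname{sgn}Y]\right)=\tfrac15+\tfrac23\left(n_s-\tfrac85n_c\right),$$

where $n_s=\mathbb P_s[Y<0]$ and $n_c=\mathbb P_c[Y<0]$.

The law given continuing reweights the symmetric density $\varphi$ by a nondecreasing function, so $n_c\le\frac12$. By monotonicity of $O$ and (7),

$$\mathbb E_c[O\mid Y<0]\ge O(0)\ge4\,\mathbb E_c[O\mid Y\ge0].$$

Therefore $n_s/(1-n_s)\ge4n_c/(1-n_c)$, and so

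$$n_s\ge\frac{4n_c}{1+3n_c}\ge\tfrac85n_c.$$

This completes the proof of (6).

**Integrating along a path.** Put $u_j=\ln(p'_j/p_j)\in[-\epsilon,\epsilon]$. For $t\in[0,1]$, let

$$p_j(t)=p_je^{tu_j}/N(t),\qquad N(t)=\sum_jp_je^{tu_j},\qquad\mu(t)=N'(t)/N(t).$$

Then $|\mu|\le\epsilon$. Also $\int_0^1\mu=0$, because $N(0)=N(1)=1$.

Let $\bar u_j$ be the mean of $u_i$ under $p(t)$, conditioned on $i>j$. Along this path,

$$e_j=u_j-\tfrac85\bar u_j+\tfrac35\mu\ \le\ U:=\tfrac{13}5\epsilon+\tfrac35\mu,$$

and $U\ge0$. We claim that $v_j\le5U$ for all $j$. If this holds for all $i<j$, then (5) and (6) give

$$\alpha v_j\le U+5U\left(\alpha-\tfrac15\right)=5U\alpha,$$

which proves the claim by induction. The same argument applies to $-v$, with $U=\frac{13}5\epsilon-\frac35\mu$. Together the two bounds give

$$|v_j(t)-3\mu(t)|\le13\epsilon.$$

Integrating over $[0,1]$ yields $|q_j(p')-q_j(p)|\le13\epsilon$. ∎

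## C Proof of Theorem 11

For the upper bound, draw one sample of width $1$ centered at $F^{-1}(p(x))$, and return $1$ if it is positive. This implements $M$. Giving the dual run the same sample fits every trace at the stated cost.

For the lower bound, take any $c$-well-behaved implementation and any $x\sim x'$. Fix the shift for bucket $1$. Let $A_k\subseteq\mathbb R^k$ be the set of noise vectors on which the run on $x$ returns $1$ within $k$ draws and is fitted by this shift at cost $c$. Then $\mathbb P[A_k]\to p(x)$. Take $k$ large enough that $\mathbb P[A_k]>0$.

The dual run has noise $z_j+h_j$, where $h_j=(c_j+s_j-c'_j)/w_j$ depends only on $z_1,\dots,z_{j-1}$. Set $h_j=0$ from the first index at which a run has stopped, the widths differ, or the accumulated cost would exceed $c$. Then $\|h(z)\|_1\le c$ everywhere, and nothing changes for the traces in $A_k$.

For each $t\in[0,1]$, the map $z\mapsto z+th(z)$ translates each coordinate by a function of the earlier ones. It is therefore a volume-preserving bijection of $\mathbb R^k$, and $\prod_jf(z_j+th_j(z))$ is a probability density. Let $a(t)$ be the mass that this density gives to $A_k$. Then

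$$a(0)=\mathbb P[A_k],\qquad a(1)\le p(x').$$

The logarithm of the density is $c$-Lipschitz in $t$. Hence so are $\ln a(t)$ and $\ln(1-a(t))$. Now $F^{-1}(a)$ equals $\ln(2a)$ for $a\le\frac12$ and $-\ln(2(1-a))$ for $a\ge\frac12$. So $F^{-1}(a(t))$ is $c$-Lipschitz too.

Letting $k\to\infty$ gives $F^{-1}(p(x))-F^{-1}(p(x'))\le c$. Exchanging $x$ and $x'$ finishes the proof. ∎

## D Proof of Theorem 12

For the lower bound, apply Theorem 11 to randomized response, where $p(x)=e^\epsilon/(1+e^\epsilon)=1-p(x')$. The upper bound $4\epsilon$ is Theorem 8.

For the other upper bound, we sharpen the analysis of the same program. Restrict to the common support of two similar inputs, which we may assume has at least two elements. Write $\asymp$ for equality up to absolute constant factors. In the notation of Section 4.1, put

$$J=\int G(y)e^{-y}\,dy,\qquad\ell_r(q)=1+\Bigl(q_r-\ln\sum_{j\ne r}e^{q_j}\Bigr)_+ .$$

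We claim that

$$\pi_r(q)\asymp e^{q_r}J/\ell_r(q).\tag{8}$$

Both sides are unchanged by adding a constant to $q$, so assume $0=q_1\ge q_2\ge\cdots$. Let

$$J_r=\int_{q_r}^\infty G(y)e^{-y}\,dy\ \ge\ G(q_r)e^{-q_r}.$$

By (1), $\pi_r\asymp e^{q_r}J_r+\int_{-\infty}^{q_r}G$. For $y\le q_r$ we have $G(y)\le G(q_r)e^{y-q_r}$, so the second term is at most the first. Thus $\pi_r\asymp e^{q_r}J_r$, and it remains to show $J\asymp\ell_rJ_r$.

*The case $r\ge2$.* Here $\ell_r=1$. For $y\le q_r$, the factors of $G$ with indices $1$ and $r$ both grow at rate $1$, so $G(y)\le G(q_r)e^{2(y-q_r)}$. Hence

$$0\le J-J_r\le G(q_r)e^{-q_r}\le J_r.$$

*The case $r=1$.* Put

$$H(y)=\prod_{j\ge2}F(y-q_j),\qquad\Lambda=\sum_{j\ge2}e^{q_j},\qquad y_0=\min(0,\ln\Lambda).$$

Then $y_0\ge q_2$, $\ell_1=1+|y_0|$, and $J-J_1=\frac12\int_{-\infty}^0H$. For $y\le y_0$, inequality (1) gives

$$(\ln H)'(y)\ge\sum_{j\ge2}\rho_j(y_0)\ge\tfrac12\Lambda e^{-y_0}\ge\tfrac12 .$$

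So $\int_{-\infty}^{y_0}H\le2H(0)=4G(0)\le4J_1$. This settles the case $y_0=0$.

If $y_0<0$, a union bound gives $H(y)\ge1-\frac12\Lambda e^{-y}\ge\frac12$ for $y\ge y_0$. Then $\frac14\le J_1\le1$ and $\int_{y_0}^0H\asymp|y_0|$. Again $J\asymp\ell_1J_1$, which proves (8).

Now let $q,q'$ be the scores of the two inputs, let $p,p'$ be their distributions, and put $D=\operatorname{osc}(q'-q)$. Lemma 7 gives $D\le4\epsilon$. Since $\ell_r\ge1$ and $|\ell_r(q')-\ell_r(q)|\le D$,

$$\left|\ln\ell_r(q')-\ln\ell_r(q)\right|\le\ln(1+4\epsilon).$$

By (8),

$$q'_r-q_r=\ln\frac{p'_r}{p_r}+\ln\frac{\ell_r(q')}{\ell_r(q)}+\ln\frac{J(q)}{J(q')}+O(1).$$

The third term does not depend on $r$, so $D\le2\epsilon+2\ln(1+4\epsilon)+K$ for an absolute constant $K$. Adding $D$ to the winner's noise fits every bucket at cost $D$. ∎
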